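# THE EXACT PRICE OF ADAPTATION ON THE SOBOLEV CLASSES IN $L_2(\mu)$, FOR EVERY PROBABILITY MEASURE $\mu$

Claude

*Autonomous unpublished manuscript*

> A periodic function of $d$ variables is observed in Gaussian white noise of level $\varepsilon$. It lies in an $L_2$-Sobolev ball of unknown radius and unknown smoothness $\beta>d/2$. The error is measured in $L_2(\mu)$, where $\mu$ is any given probability measure. Among the estimators that attain the minimax rates of all these balls up to factors $\varepsilon^{-o(1)}$, we construct one that is asymptotically the best on every ball. Its risk is asymptotically the larger of the linear minimax risk and a signal detection radius, each given by an explicit convex program. Lebesgue measure gives Pinsker's constant, and a point mass on the circle gives Tsybakov's pointwise constant. We obtain necessary and sufficient conditions for adaptation without loss of rate and without loss of efficiency. For $N$ equispaced points on the circle, the loss of efficiency on a given ball vanishes when $N$ reaches an explicit multiple of $\log(1/\varepsilon)$. The main formula also holds for other Hilbertian losses, under a continuity and a regularity condition.

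*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Adaptive estimation, exact constants, loss of efficiency, Pinsker's theorem, signal detection, singular measures.

## 1. Introduction

Suppose that a function observed in white noise lies in a Sobolev ball whose smoothness and radius are unknown. There are two classical exact results on the cost of not knowing them.

In $L_2$ there is no cost. Efroimovich and Pinsker (1984) attain the minimax constant of Pinsker (1980) on all the balls with one estimator. Cavalier and Tsybakov (2002) do the same in diagonal inverse problems.

At a fixed point a logarithmic factor is lost, as Lepski (1990) discovered for Hölder classes [see also Brown and Low (1996)]. The exact pointwise constants are due to Lepski and Spokoiny (1997) for Hölder classes and to Tsybakov (1998) for Sobolev classes. Klemelä and Tsybakov (2001) treat other linear functionals and several variables.

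Tsybakov (1998) organizes the subject around two questions: is the optimal rate attainable adaptively, and if so, how much efficiency is lost? Both losses above are $L_2(\mu)$-distances, so the answers must depend on $\mu$. The closest study of intermediate cases is by Cai and Low (2005). They find the rates for Hölder classes when the error is averaged over a shrinking interval. We know of no exact constant in the transition between the two classical results, and of no answer to either question for a general $\mu$.

This paper answers both questions for every $\mu$, including singular measures and measures depending on $\varepsilon$. Let $Q$ be the quadratic form of the loss, let the ball be $\langle f,Af\rangle\le L^2$, and let the risk be the $p$th root of the $p$th moment of the error. The exact adaptive risk is
$$\Psi=\max(R,\rho).$$
Here $R^2$ is the linear minimax mean squared error, and
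$$\rho^2=\max\Big\{\operatorname{tr}Q\Sigma:\ \Sigma\succeq0,\ \ \operatorname{tr}A\Sigma\le L^2,\ \ \operatorname{tr}\frac{\Sigma}{\varepsilon^2}-\log\det\Big(I+\frac{\Sigma}{\varepsilon^2}\Big)\le2p\log\frac R\varepsilon\Big\}.$$
The number $\rho$ is the size of the largest random signal that escapes tests of $f=0$ of level $(\varepsilon/R)^p$. One estimator attains $\Psi$ on all the balls. Any estimator that improves the constant on one ball loses a power of $\varepsilon$ on others.

Because $\Psi$ is a maximum, the loss of efficiency has a sharp threshold. For example, take $d=\beta=1$, $p=2$ and $n=\varepsilon^{-2}$, and average the squared error over $N\sim c\log n$ equispaced points. There is no loss of efficiency if and only if $c\ge37.23\ldots$. There is also no loss on Ahlfors regular sets of positive dimension. On the other hand, an integrable weight $|x|^{-\nu}$ can cause a loss of rate.

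The main difficulty is that $Q$ and $A$ do not commute, so the problem cannot be treated one coordinate or one block at a time. Moreover, $\rho$ refers to a simple null hypothesis, whereas an adaptive estimator must protect every smoother ball. Lemma 5 and the pilot estimators of Section 6 show that this has no further cost.

Sections 2 and 3 treat general Hilbertian losses; the sup-norm is not among them. Section 4 treats $L_2(\mu)$. The proofs are in Sections 5–7 and the Appendix.

## 2. The model and definitions

We observe
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x)$$
on the torus $[0,1)^d$. Let $\{\varphi_k\}$ be the real trigonometric basis and let $\theta_k=\langle f,\varphi_k\rangle$. If $\varphi_k$ has frequency $j\in\mathbb Z^d$, put $a_k=\max(1,2\pi|j|)$. Define
$$|f|_\beta^2=\sum_ka_k^{2\beta}\theta_k^2,\qquad |f|=|f|_0,\qquad W_{\beta,L}=\{f:|f|_\beta\le L\}.$$
For $d=1$ these are the classes of Tsybakov (1998), except that we also bound the mean of $f$.

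The loss is a known seminorm $\|\cdot\|$ generated by a symmetric bilinear form $(\cdot,\cdot)$. It may depend on $\varepsilon$. We assume that, for some $\beta_0\ge0$,
$$\|f\|\le C(\beta)|f|_\beta\qquad\text{for all }\beta>\beta_0,\tag{2.1}$$
with $C(\beta)$ independent of $\varepsilon$. A *pair* $(\beta,L)$ always has $\beta>\beta_0$ and $L>0$. Fix $p>0$ and put
$$\mathscr R_{\beta,L}(T)=\sup_{f\in W_{\beta,L}}\big(E_f\|T-f\|^p\big)^{1/p},\qquad \mathscr M_{\beta,L}=\inf_T\mathscr R_{\beta,L}(T).$$
Estimators may be randomized. Limits are taken as $\varepsilon\to0$, and
$$\ell=\log(1/\varepsilon),\qquad m=\log\ell .$$

Let $H$ be the finite-dimensional span of the $\varphi_k$ with $a_k\le e^{\ell m}$. Define symmetric operators on $H$ by $\langle f,Qf\rangle=\|f\|^2$ and $\langle f,A_\beta f\rangle=|f|_\beta^2$. For a covariance operator $\Sigma\succeq0$ on $H$, put
$$\Gamma(\Sigma)=\varepsilon^2\Sigma(\varepsilon^2I+\Sigma)^{-1},\qquad D(\Sigma)=\tfrac12\operatorname{tr}J(\Sigma/\varepsilon^2),\qquad J(s)=s-\log(1+s).$$
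Under the prior $\mathcal N(0,\Sigma)$, the posterior covariance is $\Gamma(\Sigma)$, and the Kullback divergence of the observation from pure noise is $D(\Sigma)$. Define
$$R_{\beta,L}^2=\max\{\operatorname{tr}Q\Gamma(\Sigma):\ \operatorname{tr}A_\beta\Sigma\le L^2\},\tag{2.2}$$
$$\rho_{\beta,L}^2(\alpha)=\max\{\operatorname{tr}Q\Sigma:\ \operatorname{tr}A_\beta\Sigma\le L^2,\ D(\Sigma)\le\alpha\},\tag{2.3}$$
$$\omega_{\beta,L}(t)=\max\{\|f\|:\ f\in H,\ |f|_\beta\le L,\ |f|\le t\}.$$
Indices are dropped when the pair is clear. Program (2.2) is the familiar dual form of the linear minimax risk [cf. Juditsky and Nemirovski (2018)].

Finally, fix a number $r_\varepsilon\in[\varepsilon,1]$, the accuracy required on very smooth functions.

**DEFINITION 1.** An estimator $T$ is *$r_\varepsilon$-accurate at zero* if $(E_0\|T\|^p)^{1/p}\le\varepsilon^{-o(1)}r_\varepsilon$.

The main case is $r_\varepsilon=\varepsilon$. By Lemmas 1 and 4 below, $\mathscr M_{\beta,L}\le\varepsilon^{1-O(1/\beta)}$ for large $\beta$. Hence an estimator whose risk is at most $\varepsilon^{-o(1)}\mathscr M_{\beta,L}$ on every class is $\varepsilon$-accurate at zero. A larger $r_\varepsilon$ is appropriate when an upper bound on $\beta$ is known.

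**DEFINITION 2.** A pair is *regular* if, for some $\kappa>0$ and all small $\varepsilon$,
$$R\ge\varepsilon^{-\kappa}r_\varepsilon,\qquad\text{and}\qquad m^4\omega(\varepsilon)=o\big(R+\omega(\varepsilon\sqrt\ell)\big).\tag{2.4}$$
For a regular pair we put
$$\alpha_{\beta,L}=p\log(R_{\beta,L}/r_\varepsilon),\qquad \Psi_{\beta,L}=\max\{R_{\beta,L},\ \rho_{\beta,L}(\alpha_{\beta,L})\}.$$

For example, if $r_\varepsilon=\varepsilon$, then (2.4) holds whenever $\omega(t)\asymp t^c$ on $[\varepsilon,\varepsilon\ell]$ with $0<c<1$. It also holds for every $L_2(\mu)$-loss (Theorem 4). Since $R$ is bounded by (2.1), a regular pair has $\alpha_{\beta,L}\asymp\ell$.

## 3. Exact adaptation and loss of efficiency

**THEOREM 1.** *Assume* (2.1). *There is an estimator $f^*$, depending only on $\varepsilon,p,r_\varepsilon,\beta_0$ and the loss, such that*
$$\mathscr R_{\beta,L}(f^*)\le\varepsilon^{-o(1)}\max(R_{\beta,L},r_\varepsilon)\quad\text{for every pair},\tag{3.1}$$
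$$\limsup_{\varepsilon\to0}\mathscr R_{\beta,L}(f^*)/\Psi_{\beta,L}\le1\quad\text{for every regular pair}.\tag{3.2}$$
*This estimator is $r_\varepsilon$-accurate at zero.*

**THEOREM 2.** *Assume* (2.1). *If $T$ is $r_\varepsilon$-accurate at zero, then*
$$\liminf_{\varepsilon\to0}\mathscr R_{\beta,L}(T)/\Psi_{\beta,L}\ge1\quad\text{for every regular pair}.$$
*The same holds along any sequence $\varepsilon\to0$.*

The lower bound holds on each class separately. We can therefore define the loss of efficiency class by class, as $\mathrm{LEF}_{\beta,L}=\Psi_{\beta,L}/\mathscr M_{\beta,L}$.

**THEOREM 3.** *Assume* (2.1), *let the pair be regular, and write $\rho=\rho(\alpha_{\beta,L})$. Then $\mathscr M\asymp R$ and $\Psi\asymp R+\omega(\varepsilon\sqrt\ell)$. Moreover:*

(i) *if $\omega(\varepsilon\sqrt\ell)=o(R)$, then $\Psi\sim\mathscr M\sim R$;*

(ii) *if $\omega(\varepsilon\sqrt\ell)=O(R)$, then $\mathscr M\sim R$ and $\mathrm{LEF}\sim\max(1,\rho/R)$;*

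(iii) *if $\omega(\varepsilon\sqrt\ell)/R\to\infty$, then $\Psi\sim\omega(\varepsilon\sqrt{2\alpha_{\beta,L}})$.*

*Suppose that $r_\varepsilon=\varepsilon$ and that all pairs are regular. Then an estimator with risk $O(\mathscr M_{\beta,L})$ on every class exists if and only if $\omega(\varepsilon\sqrt\ell)=O(R)$ for every pair. An estimator with risk $(1+o(1))\mathscr M_{\beta,L}$ on every class exists if and only if $\limsup\rho/R\le1$ for every pair.*

REMARK 1. Let $r_\varepsilon=\varepsilon$, and suppose that $\limsup\mathscr R_{\beta,L}(T)/\Psi_{\beta,L}<1$ for one regular pair. By Theorem 2, the risk of $T$ at zero exceeds $\varepsilon^{1-\kappa}$ for some $\kappa>0$ and all small $\varepsilon$. So $T$ loses a power of $\varepsilon$ on all classes with large $\beta$. Thus the optimality property that Definition 3 of Tsybakov (1998) asks of an adaptive rate holds here for the constant as well.

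REMARK 2. The proofs of Theorems 1–3 use only that $a_k\ge1$ and $\#\{k:a_k\le K\}\le CK^d$. They apply, for instance, to Sobolev classes on a compact manifold. The estimator $f^*$ is randomized. For $p\ge1$ it can be replaced by its conditional expectation given $Y$.

## 4. Exact adaptation in $L_2(\mu)$

In this section $\|f\|^2=\int f^2d\mu$, where $\mu$ is a Borel probability measure that may depend on $\varepsilon$. We take $\beta_0=d/2$ and $r_\varepsilon=\varepsilon$.

Let $h_I$ be the side of a half-open dyadic cube $I$, and let $\mu^*(h)$ be the largest mass of such a cube of side $h$. Put
$$G_\beta^2=\inf_{\mathcal P}\Big\{\max_{I\in\mathcal P}\mu(I)h_I^{2\beta-d}+\varepsilon^2\sum_{I\in\mathcal P}\mu(I)h_I^{-d}\Big\},$$
where $\mathcal P$ runs over the finite partitions of the torus into dyadic cubes.

**THEOREM 4.** *For every $\mu$, condition* (2.1) *holds and all pairs are regular, so that Theorems 1–3 apply. With constants independent of $\mu$,*
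$$R_{\beta,L}\asymp G_\beta,\qquad \omega^2_{\beta,L}(t)\asymp\mu^*(h)h^{2\beta-d}\quad(\varepsilon\le t\le\varepsilon\ell),\tag{4.1}$$
*where $h\asymp t^{1/\beta}$ is dyadic.*

*In particular, take $h\asymp(\varepsilon^2\ell)^{1/(2\beta)}$. One estimator attains the minimax rates of all the classes if and only if*
$$\mu^*(h)h^{2\beta-d}=O(G_\beta^2)\qquad\text{for every }\beta>d/2.$$
*If the left side is $o(G_\beta^2)$, then $\mathrm{LEF}_{\beta,L}\to1$.*

**COROLLARY 1.** *Let $\mu$ be fixed and $\beta>d/2$.*

(i) *If $\mu$ has a square integrable density, then $\mathrm{LEF}_{\beta,L}\to1$.*

(ii) *The same holds if, for some $d'>0$, the balls of radius $h\le1$ centered on the support of $\mu$ have mass $\asymp h^{d'}$.*

(iii) *Let $\mu$ have density proportional to $|x|^{-\nu}$, where $|x|$ is the distance to $0$ and $0<\nu<d$. If $\nu<2\beta d/(2\beta+d)$, then $\mathrm{LEF}_{\beta,L}\to1$. If $\nu>2\beta d/(2\beta+d)$, then $\mathrm{LEF}_{\beta,L}\asymp\ell^{1/2-\nu/(4\beta)}$.*

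For a grid of points, the passage from pointwise to global estimation can be written in closed form. Following Tsybakov (1998), put
$$b_\beta^2=\frac1\pi\int_0^\infty\frac{t^{2\beta}\,dt}{(1+t^{2\beta})^2},\qquad v_\beta^2=\frac1\pi\int_0^\infty\frac{dt}{(1+t^{2\beta})^2}=(2\beta-1)b_\beta^2 .$$

**THEOREM 5.** *Let $d=1$ and $\beta>1/2$. Let $\mu$ be uniform on $N$ equispaced points, where $1\le N\le\ell^c$ for a fixed $c$. Define $s>0$ by $J(s)=p\ell/(\beta N)$. Then*
$$R^2\sim2\beta b_\beta^2\,\varepsilon^{2-1/\beta}(L^2/N)^{1/(2\beta)},\qquad 
\frac{\Psi^2}{R^2}\sim\max\Big\{1,\ 2\beta\Big(\frac s{2\beta-1}\Big)^{1-1/(2\beta)}\Big\}.$$
*If $N/\ell\to\tau\in(0,\infty)$, the last expression is also equivalent to $\mathrm{LEF}^2_{\beta,L}$. In this case $\mathrm{LEF}_{\beta,L}\to1$ if and only if*
$$\tau\ge\frac p{\beta J(s_\beta)},\qquad s_\beta=(2\beta-1)(2\beta)^{-2\beta/(2\beta-1)}.$$

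For $N=1$ we have $s\sim p\ell/\beta$, and $\Psi$ is equivalent to the normalization $\psi_{\beta,0}$ in Theorem 5 of Tsybakov (1998). For $\beta=1$ we have $s_\beta=1/4$, which gives the number $1/J(1/4)=37.23\ldots$ of the Introduction. The function $J$ also governs block thresholding with blocks of logarithmic length [Cai (1999)].

## 5. Lemmas

From now on $\varepsilon$ is small, $C$ and $c$ are positive constants independent of $\varepsilon$, and $\xi$ is a standard Gaussian vector in $H$.

**LEMMA 1.** *The quantities $R$, $\rho(\alpha)$ and $\omega(t)$ are nondecreasing in $L$ and nonincreasing in $\beta$. For $M\ge1$ and fixed $H$, they grow by a factor of at most $M$ under any one of the changes $L\to ML$, $\varepsilon\to M\varepsilon$, $\alpha\to M^2\alpha$, $t\to Mt$. They grow by a factor of at most $e^{u\ell m}$ when $\beta$ decreases by $u$. Furthermore $\omega(\varepsilon)\le\sqrt2R$, and*
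$$R_{\beta,L}\le C\varepsilon^{1-(\beta_0+1+d/2)/\beta}\qquad(\beta\ge\beta_0+1).\tag{5.1}$$

PROOF. Monotonicity is clear. For the growth bounds, divide a feasible $\Sigma$ by $M^2$, or a feasible $f$ by $M$, and use
$$\Gamma(\Sigma/M^2)\succeq\Gamma(\Sigma)/M^2,\qquad D(\Sigma/M^2)\le D(\Sigma)/M^2,\qquad A_\beta\preceq e^{2u\ell m}A_{\beta-u}.$$
Taking $\Sigma=ff^\top$ with $|f|\le\varepsilon$ gives $R^2\ge\omega^2(\varepsilon)/2$.

For (5.1), put $\beta_1=\beta_0+1$, so that $Q\preceq CA_{\beta_1}$. Bound the diagonal entries of $\Gamma(\Sigma)$ by $\varepsilon^2$ when $a_k\le K$, and by those of $\Sigma$ otherwise. This gives $R^2\le C(\varepsilon^2K^{2\beta_1+d}+K^{2(\beta_1-\beta)})$. Take $K=\varepsilon^{-1/\beta}$. □

The next lemma is a form of the rank-one decomposition of Sturm and Zhang (2003).

**LEMMA 2.** *For every $\Sigma\succeq0$ there is $g\in H$ with $|g|^2=\operatorname{tr}\Sigma$, $|g|_\beta^2=\operatorname{tr}A\Sigma$ and $\|g\|^2\ge\operatorname{tr}Q\Sigma$.*

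PROOF. Let $\Sigma\ne0$ and $\lambda=\operatorname{tr}A\Sigma/\operatorname{tr}\Sigma$. The operator $\Sigma^{1/2}(A-\lambda I)\Sigma^{1/2}$ has zero trace. Its quadratic form therefore vanishes on some unit vector and, by induction, on an orthonormal basis $(e_i)$.

The vectors $g_i=\Sigma^{1/2}e_i$ satisfy $\sum g_ig_i^\top=\Sigma$ and $|g_i|_\beta^2=\lambda|g_i|^2$. Rescale a nonzero $g_i$ with the largest ratio $\|g_i\|/|g_i|$. □

**LEMMA 3.** *For all $\alpha,s>0$,*
$$\omega^2(\varepsilon\sqrt{2\alpha})\le\rho^2(\alpha)\le(1+s)R^2+\omega^2\big(\varepsilon\sqrt{2\alpha s/J(s)}\big).$$

PROOF. The left inequality follows from $D(ff^\top)\le|f|^2/(2\varepsilon^2)$.

For the right one, split a feasible $\Sigma$ spectrally as $\Sigma'+\Sigma''$, where $\Sigma'$ has the eigenvalues not exceeding $s\varepsilon^2$. Then $\Sigma'\preceq(1+s)\Gamma(\Sigma')$. Since $J(u)/u$ increases, $\operatorname{tr}\Sigma''\le2\alpha\varepsilon^2s/J(s)$. Apply Lemma 2 to $\Sigma''$. □

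**LEMMA 4.** *Let $\Sigma$ solve* (2.2) *and put $S_{\beta,L}=\Sigma(\varepsilon^2I+\Sigma)^{-1}$. Then*
$$\|Q^{1/2}\Gamma(\Sigma)Q^{1/2}\|_{\rm op}\le\omega^2(\varepsilon).\tag{5.2}$$
*If $f\in H$, $|f|_\beta\le ML$ and $\sigma\le M\varepsilon$, then with probability at least $1-e^{-u}$,*
$$\|S_{\beta,L}(f+\sigma\xi)-f\|\le M\big(R+\omega(\varepsilon)\sqrt{2u}\big).$$

PROOF. Write $S$ and $\Gamma$ for the two operators. We have $\Gamma\preceq\varepsilon^2I$ and $\Gamma\preceq\Sigma$. So for a unit vector $e$, the vector $g=\Gamma^{1/2}e$ has $|g|\le\varepsilon$ and $|g|_\beta\le L$. This proves (5.2).

By scaling, assume $M=1$. The derivative of the objective in (2.2) in the direction $ff^\top-\Sigma$ is nonpositive, which means
$$\|(I-S)f\|^2\le\operatorname{tr}Q(I-S)\Sigma(I-S).$$
Since $(I-S)\Sigma(I-S)+\varepsilon^2S^2=\Gamma$, the mean squared error is at most $R^2$. Since $\varepsilon^2S^2\preceq\Gamma$, the error is an $\omega(\varepsilon)$-Lipschitz function of $\xi$. Gaussian concentration finishes the proof. □

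We now construct a test that attains the radius $\rho$. It is of the weighted chi-square type used by Ermakov (1990) and Ingster and Suslina (2003). The weights are modified so that the test tolerates a small signal under the null hypothesis.

**LEMMA 5.** *Suppose that $g+\sigma\xi$ is observed, with $g\in H$ and $\sigma\ge\varepsilon$. Let $0<\eta\le1$, $\eta^2\alpha\ge36$ and $\delta=\eta/(12\sqrt\alpha)$. Let $\bar\rho>0$ satisfy $\bar\rho\ge(\sigma/\varepsilon)\rho_{\beta,L}(\alpha)$. There is a test such that:*

(i) *if $|g|_\beta\le\delta L$ and $\|g\|\le\delta\bar\rho$, it rejects with probability at most $2e^{-\alpha}$;*

(ii) *if $|g|_\beta\le(1+\delta)L$ and $\|g\|>(1+\eta)\bar\rho$, it accepts with probability at most $2e^{-\eta^2\alpha/200}$.*

PROOF. Let $\Sigma$ solve (2.3) at noise level $\sigma$, and let $\rho^2$ be its value. By Lemma 1, $\rho\le\bar\rho$. Rescale so that $\sigma=1$, and put $S=\Sigma(I+\Sigma)^{-1}$ and $b=\operatorname{tr}S\Sigma$.

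The program is convex, $\Sigma=0$ satisfies both constraints strictly, and the gradient of $2D$ at $\Sigma$ is $S$. Hence there are multipliers $\lambda,\lambda'\ge0$ with
$$Q\preceq\lambda A+\lambda'S,\qquad\rho^2=\lambda L^2+\lambda'b,\qquad\lambda'(D(\Sigma)-\alpha)=0.\tag{5.3}$$
If $\lambda'=0$, no $g$ satisfies the conditions of (ii), and we always accept. Otherwise $D(\Sigma)=\alpha$. The inequalities $J(s)\le s^2/(1+s)\le2J(s)$ then give $2\alpha\le b\le4\alpha$.

Define a symmetric operator $S'$ by
$$\langle g,S'g\rangle=\min_{v\in H}\Big\{\langle g-v,S(g-v)\rangle+\frac{\|v\|^2}{\delta^2\bar\rho^2}+\frac{|v|_\beta^2}{\delta^2L^2}\Big\}.\tag{5.4}$$
Then $0\preceq S'\preceq S\prec I$, and so $\operatorname{tr}S'^2\le\operatorname{tr}S^2\le b$. The test rejects when
$$U=\langle g+\xi,S'(g+\xi)\rangle-\operatorname{tr}S'\ge(1+\eta/2)b .$$
Write $U=e+2\langle\xi,S'g\rangle+U_0$, where $e=\langle g,S'g\rangle\ge|S'g|^2$ and $U_0=\langle\xi,S'\xi\rangle-\operatorname{tr}S'$.

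(i) The function $-\log(1-s)-s$ increases on $[0,1)$. Therefore
$$\log E\exp(U_0/2)\le\tfrac12\log\det(I+\Sigma)-\tfrac12\operatorname{tr}S=b/2-\alpha,$$
and $P(U_0\ge b)\le\exp(-\alpha)$. Taking $v=g$ in (5.4) gives $e\le2$. Outside an event of probability $2\exp(-\alpha)$, we obtain
$$U<2+4\sqrt\alpha+b\le b+\eta\alpha\le(1+\eta/2)b .$$

(ii) We claim that $e\ge(1+\eta)b$. Otherwise $e\le8\alpha$, so the minimizer in (5.4) has $\|v\|\le\eta\bar\rho/4$ and $|v|_\beta\le\eta L/4$. Then $|g-v|_\beta\le(1+\eta/2)L$ and $\langle g-v,S(g-v)\rangle\le(1+\eta)b$. By (5.3), $\|g-v\|\le(1+\eta/2)\rho$. This contradicts $\|g\|>(1+\eta)\bar\rho$.

Lemma 1 of Laurent and Massart (2000) gives $P(U_0<-2\sqrt{u\operatorname{tr}S'^2})\le\exp(-u)$. Take $u=\eta^2\alpha/200$. With probability at least $1-2\exp(-u)$,
$$U\ge e-5\sqrt{eu}\ge(1-\eta/4)e\ge(1+\eta/2)b.\qquad□$$

**LEMMA 6.** *Let $\Sigma,B_1,\dots,B_k\succeq0$ and let $M$ be a positive integer. Then $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1,\Sigma_2\succeq0$, $\operatorname{rank}\Sigma_1\le kM$, and each $\|B_i^{1/2}\Sigma_2B_i^{1/2}\|_{\rm op}$ is at most the $(M+1)$st largest eigenvalue of $\Sigma^{1/2}B_i\Sigma^{1/2}$. In particular it is at most $\operatorname{tr}(B_i\Sigma)/M$.*

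PROOF. Let $\Pi$ project onto the span of the first $M$ eigenvectors of all the operators $\Sigma^{1/2}B_i\Sigma^{1/2}$. Take $\Sigma_1=\Sigma^{1/2}\Pi\Sigma^{1/2}$. The norm in question equals that of $(I-\Pi)\Sigma^{1/2}B_i\Sigma^{1/2}(I-\Pi)$. □

## 6. Proof of the upper bound

This section proves Theorem 1. We first build an estimator $T_0$ that has the required error with high probability. That probability is not high enough to control moments. We therefore confine $T_0$ to a neighborhood of a pilot estimator, selected by the scheme of Lepski (1990) with the tests of Lemma 5.

**Preliminaries.** Projection onto $H$ maps $W_{\beta,L}$ into itself. By (2.1), applied at $(\beta+\beta_0)/2$, it moves each element by $o(\varepsilon)$ in $\|\cdot\|$. We use only the coordinates of $Y$ in $H$, so we may assume that $f\in H$.

By randomization, turn $Y$ into independent observations
$$Y_1=f+\varepsilon_1\xi_1,\qquad Y_2=f+m\varepsilon\xi_2,\qquad Y_3=f+m\varepsilon\xi_3,$$
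where $\varepsilon_1^{-2}+2(m\varepsilon)^{-2}=\varepsilon^{-2}$. This is possible because their precision-weighted mean is sufficient and is distributed as $Y$. Note that $\varepsilon_1\sim\varepsilon$.

Introduce the grids and the nested classes
$$B=\{\beta_0+j/\ell^2:1\le j\le\ell^2m\},\qquad\mathcal G=B\times\{j/\ell:1\le j\le\ell^2\},\qquad V_\gamma=W_{\gamma,m}\cap H.$$
Then $2\operatorname{card}B\le\ell^3$ and $\operatorname{card}\mathcal G\le\ell^5$.

Fix a pair and $f\in W_{\beta,L}$. Round $\beta$ down and $L$ up to the grid. This enlarges the class and, by Lemma 1, changes $R,\omega,\Psi$ by factors $1+o(1)$. So we assume that $(\beta,L)\in\mathcal G$. Then $f\in V_\gamma$ for all $\gamma\le\beta$. All bounds below are uniform in $f$.

**Step 1: the estimator $T_0$.** For $i\in\mathcal G$, put $c_i=S_iY_1$, with $S_i$ from Lemma 4. We select among these by pairwise comparisons [cf. Goldenshluger (2009), Juditsky and Nemirovski (2021)]. When $\|c_j-c_i\|>0$, let
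$$u_{ij}(g)=\frac{(c_j-c_i,g)}{\|c_j-c_i\|},\qquad 
\Delta_{ij}=u_{ij}\Big(f-\frac{c_i+c_j}2\Big)=\frac{\|c_i-f\|^2-\|c_j-f\|^2}{2\|c_j-c_i\|}.$$
Otherwise let $\Delta_{ij}$ and its estimate be zero.

We estimate $u_{ij}(f)$ from $Y_2$ by intersecting confidence intervals [Goldenshluger and Nemirovski (1997)]. Put $t=m\varepsilon\sqrt{2m^5}$. We have $|u_{ij}(g)|\le\|g\|$. The formula for the support function of $V_\gamma\cap\{|g|\le t\}$ therefore gives, for each $\gamma\in B$, a vector $v_\gamma$ with
$$\max_{g\in V_\gamma}|u_{ij}(g)-\langle v_\gamma,g\rangle|+t|v_\gamma|\le\omega_{\gamma,m}(t).$$
Let $I_\gamma$ be the interval $\langle v_\gamma,Y_2\rangle\pm\omega_{\gamma,m}(t)$. For $\gamma\le\beta$, it misses $u_{ij}(f)$ with probability at most $2e^{-m^5}$, conditionally on $Y_1$.

Estimate $u_{ij}(f)$ by the midpoint of the last nonempty set in the sequence $\bigcap_{\gamma'\le\gamma}I_{\gamma'}$, $\gamma\in B$. This defines $\hat\Delta_{ij}$. If no interval with $\gamma\le\beta$ misses, the midpoint lies in $I_\beta$, and by Lemma 1
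$$|\hat\Delta_{ij}-\Delta_{ij}|\le\zeta:=2\omega_{\beta,m}(t)\le Cm^{7/2}\omega_{\beta,L}(\varepsilon).$$

Let $T_0=c_{\hat\imath}$, where $\hat\imath$ minimizes $\max_j\hat\Delta_{ij}$. Let $c_k$ be the candidate closest to $f$. Then $\max_j\hat\Delta_{kj}\le\zeta$, so $\Delta_{\hat\imath k}\le2\zeta$. By the triangle inequality, $\|T_0-f\|\le\|c_k-f\|+4\zeta$.

For a regular pair, (2.4) and Lemma 3 give $m^4\omega(\varepsilon)=o(\Psi)$. Apply Lemma 4 to the candidate $(\beta,L)$, with $u=m^5$. We obtain
$$\|T_0-f\|\le(1+o(1))\Psi\quad\text{with probability at least }1-\ell^{14}e^{-m^5}.\tag{6.1}$$

**Step 2: the pilot estimators.** For $\gamma\in B$, put
$$w_\gamma=\ell^2\max(R_{\gamma,1},r_\varepsilon),\qquad K_\gamma=\varepsilon^{-2/(2\gamma+d)}.$$
The $w_\gamma$ are nonincreasing in $\gamma$. By (2.1), $\|Q\|_{\rm op}\le e^{C\ell m}$, and hence $w_\gamma\le e^{C\ell m}$.

Let $P_\gamma$ project onto the span of the $\varphi_k$ with $a_k\le K_\gamma$. Let $h_\gamma$ be the element of least $L_2$-norm, if one exists, among the $h\in V_\gamma$ such that
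$$|P_\gamma(h-Y_3)|\le\ell^2\varepsilon K_\gamma^{d/2},\qquad\|h-S_{\gamma',1}Y_3\|\le w_{\gamma'}\quad(\gamma'\in B,\ \gamma'\le\gamma).\tag{6.2}$$

Let $\Omega$ be the event that $h=f$ satisfies the first inequality for all $\gamma\in B$ and the second for all $\gamma'\le\beta$. Gaussian concentration, Lemma 4 with $M=m$, and $\omega(\varepsilon)\le\sqrt2R$ give $P(\Omega^c)\le\ell^3e^{-\ell^2}$. On $\Omega$, the pilot $h_\gamma$ exists for all $\gamma\le\beta$, and every pilot that exists satisfies
$$\|h_\gamma-f\|\le2w_{\min(\gamma,\beta)}.\tag{6.3}$$

Put $\Lambda=e^{m^4}$. For $\beta',\gamma\in B$, write $\beta'\prec\gamma$ if $w_{\beta'}>\Lambda w_\gamma$. In this case $w_{\beta'}=\ell^2R_{\beta',1}$ and $R_{\beta',1}>\Lambda R_{\gamma,1}$. Lemma 1 then gives $\gamma-\beta'\ge m^3/\ell$. Since $\gamma\le\beta_0+m$, it follows that $K_\gamma^{\beta'-\gamma}\le e^{-m^2/2}$.

Now write
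$$f-h_\gamma=(I-P_\gamma)f+\big[P_\gamma(f-h_\gamma)-(I-P_\gamma)h_\gamma\big].$$
On $\Omega$, by (6.2) and $\varepsilon K_\gamma^{\gamma+d/2}=1$, the bracket has $|\cdot|_{\beta'}$-norm at most $(2\ell^2+m)K_\gamma^{\beta'-\gamma}$. If $f\in V_\gamma$, the first term has norm at most $mK_\gamma^{\beta'-\gamma}$. Thus, on $\Omega$ and for $\beta'\prec\gamma$,
$$|f-h_\gamma|_{\beta'}\le|f|_{\beta'}+\ell^{-3},\qquad\text{and}\qquad|f-h_\gamma|_{\beta'}\le2\ell^{-3}\ \text{ if }\gamma\le\beta.\tag{6.4}$$
So subtracting the pilot nearly removes a smooth signal, and it barely increases the Sobolev norm of a rough one.

**Step 3: the estimator $f^*$.** Take $\gamma$ such that $h_\gamma$ exists, and $(\beta',L')\in\mathcal G$ with $\beta'\prec\gamma$. Apply to $Y_1-h_\gamma$ the test of Lemma 5 for $(\beta',L')$, with
$$\eta=\frac1m,\qquad\alpha'=p\log\frac{w_{\beta'}}{r_\varepsilon}+m^5,\qquad\bar\rho=\frac{\varepsilon_1}\varepsilon\max\{R_{\beta',L'},\rho_{\beta',L'}(\alpha')\}.$$
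Since $m^5\le\alpha'\le C\ell m$, the lemma applies and $\delta\ge1/\ell$.

Call $\gamma$ *accepted* if $h_\gamma$ exists and all these tests accept. Let $\hat\gamma$ be the largest accepted value, and define
$$f^*=\begin{cases}T_0,&\text{if }\|T_0-h_{\hat\gamma}\|\le4\Lambda w_{\hat\gamma},\\ h_{\hat\gamma},&\text{otherwise.}\end{cases}$$
If no value is accepted, put $f^*=0$. On $\Omega$ the smallest element of $B$ is always accepted, and (6.3) gives
$$\|f^*-f\|\le6\Lambda w_{\min(\hat\gamma,\beta)}.\tag{6.5}$$

**Step 4: the risk.** We bound the contributions of three events to $E_f\|f^*-f\|^p$.

*The event $\Omega^c$.* The error never exceeds $e^{C\ell m}$, so the contribution is $o(\varepsilon^p)$.

*The event $\Omega\cap\{\hat\gamma<\beta\}$.* Suppose that $\hat\gamma=\gamma<\beta$, and let $\gamma^+\le\beta$ be the next grid point. Then a test with some $\beta'\prec\gamma^+$ has rejected, and $w_{\beta'}\ge w_\gamma$.

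Given $Y_3$, the signal in this test is $g=f-h_{\gamma^+}$. By (6.4), $|g|_{\beta'}\le2\ell^{-3}\le\delta L'$. By (6.3) and Lemma 1,
$$\|g\|\le2\ell^2R_{\beta',1}/\Lambda\le2\ell^3R_{\beta',L'}/\Lambda\le\delta\bar\rho .$$
Lemma 5(i) therefore gives
$$P(\Omega,\ \hat\gamma=\gamma)\le2\ell^5e^{-m^5}(r_\varepsilon/w_\gamma)^p .$$
By (6.5), the contribution is at most $2\ell^8e^{-m^5}(6\Lambda r_\varepsilon)^p=o(r_\varepsilon^p)$.

*The event $\Omega\cap\{\hat\gamma\ge\beta\}$.* Here the error is at most $6\Lambda w_\beta$. This proves (3.1). Accuracy at zero follows from (3.1) and (5.1), since $\beta$ can be arbitrarily large.

Now let the pair be regular. For $(\beta',L')=(\beta,L)$ we have $\alpha'\sim\alpha_{\beta,L}\asymp\ell$, and so $\bar\rho\sim\Psi$. By (6.4), $|f-h_\gamma|_\beta\le(1+\delta)L$ whenever $\beta\prec\gamma$. By Lemma 5(ii) and (6.1), outside an event of probability $\ell^{15}e^{-m^5}$, the following estimators all have error at most $(1+o(1))\Psi$: the estimator $T_0$, and each $h_\gamma$ with $\gamma$ accepted and $\beta\prec\gamma$.

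Lemmas 1 and 3 give $\Psi\le C\sqrt\ell R\le w_\beta\le C\ell^2\Psi$. Hence the exceptional event contributes at most $\ell^{15}e^{-m^5}(6\Lambda w_\beta)^p=o(\Psi^p)$.

Outside it there are two cases. If $\beta\prec\hat\gamma$, both possible values of $f^*$ have error at most $(1+o(1))\Psi$. Otherwise $w_\beta\le\Lambda w_{\hat\gamma}$, so that
$$\|T_0-h_{\hat\gamma}\|\le2\Psi+2w_\beta\le4\Lambda w_{\hat\gamma},$$
and $f^*=T_0$. This proves (3.2). □

## 7. Proofs of the lower bounds

We first extend Pinsker's theorem to noncommuting $Q$ and $A$.

**PROPOSITION 1.** *Assume* (2.1) *and $R\ge\varepsilon$. Then $\mathscr M\asymp R$. Along any sequence on which $\omega(\varepsilon)=o(R)$, we have $\mathscr M\sim R$.*

PROOF. The upper bounds follow by integrating the tail bound of Lemma 4 and using $\omega(\varepsilon)\le\sqrt2R$.

Suppose that $\omega(\varepsilon)=o(R)$. Fix $\delta\in(0,1)$ and an integer $M$. Let $\Sigma$ solve (2.2), and apply Lemma 6 with $B_1=A$. The operator $\Gamma(\Sigma)-\Gamma(\Sigma_2)$ has rank at most $M$ and lies between $0$ and $\Gamma(\Sigma)$. By (5.2),
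$$\operatorname{tr}Q\Gamma(\Sigma_2)\ge R^2-M\omega^2(\varepsilon).$$

Give $f$ the prior $\mathcal N(0,(1-\delta)\Sigma_2)$. Then $\operatorname{Var}|f|_\beta^2\le2L^4/M$, so $P(f\notin W_{\beta,L})\le2/(M\delta^2)$. The posterior covariance $\Gamma'$ lies between $(1-\delta)\Gamma(\Sigma_2)$ and $\Gamma(\Sigma)$. For $Z\sim\mathcal N(0,\Gamma')$ this yields
$$E\|Z\|^2\ge(1-\delta-o(1))R^2,\qquad\operatorname{Var}\|Z\|^2\le2\omega^2(\varepsilon)R^2=o(R^4).$$

Projecting an estimator $T$ onto $H$ with respect to $(\cdot,\cdot)$ does not increase its error. Anderson's inequality, applied to the posterior, then gives
$$P(\|T-f\|\le(1-\delta)R)\le P(\|Z\|\le(1-\delta)R)\to0.$$
Hence $\liminf(\mathscr M/R)^p\ge(1-\delta)^p(1-2/(M\delta^2))$. Let $M\to\infty$ and then $\delta\to0$.

In general, the two points $\pm g$, where $g$ attains $\omega(\varepsilon)$, give $\mathscr M\ge c\,\omega(\varepsilon)$. If $\mathscr M/R\to0$ along a sequence, then $\omega(\varepsilon)=o(R)$ along it. This contradicts what was just proved. □

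**PROOF OF THEOREM 2.** Write $\alpha=\alpha_{\beta,L}$ and $\rho=\rho(\alpha)$. Passing to subsequences, we may assume that $\Psi=R$ throughout or that $\Psi=\rho$ throughout. In the first case (2.4) and Lemma 3 give $\omega(\varepsilon)=o(R)$, and Proposition 1 applies.

Let $\Psi=\rho\ge R$. We compare zero with a mixture, as in Theorem 6 of Tsybakov (1998). The Gaussian prior that solves (2.3) need not concentrate on the class, so we replace its leading directions by one fixed vector.

Fix $\delta\in(0,1/2)$ and an integer $M$. Let $\Sigma$ be $1-\delta$ times a solution of (2.3). Apply Lemma 6 with the operators $A,Q,I$, and let $g$ be given by Lemma 2 for $\Sigma_1$. Give $f$ the prior $\mathcal N(g,\Sigma_2)$.

For any $F\succeq0$,
$$\operatorname{Var}\langle f,Ff\rangle\le4\|F^{1/2}\Sigma_2F^{1/2}\|_{\rm op}\,E\langle f,Ff\rangle .$$
Moreover, $E|f|_\beta^2\le(1-\delta)L^2$ and $E\|f\|^2\ge(1-\delta)\rho^2$. Chebyshev's inequality gives, with an absolute constant $C$,
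$$P\big(f\in W_{\beta,L},\ \|f\|\ge(1-\delta)\rho\big)\ge1-C/(M\delta^2).\tag{7.1}$$

To compute the likelihood ratio, use units in which the noise level is 1. Since $J(s)\ge s/4$ for $s\ge1$, the $j$th largest eigenvalue of $\Sigma$ is at most $1+8\alpha/j$. Thus $\|\Sigma_2\|_{\rm op}\le1+8\alpha/M$.

Under the mixture, $Y=g+(I+\Sigma_2)^{1/2}\xi$ on $H$. Its log-likelihood ratio against $P_0$ is
$$X=\mathcal K+\langle g,(I+\Sigma_2)^{1/2}\xi\rangle+\tfrac12\big(\langle\xi,\Sigma_2\xi\rangle-\operatorname{tr}\Sigma_2\big),\qquad\mathcal K=\tfrac12|g|^2+D(\Sigma_2).$$
Since $|g|^2=\operatorname{tr}\Sigma_1$ and $\operatorname{rank}\Sigma_1\le3M$,
$$\mathcal K=D(\Sigma)+\frac12\log\frac{\det(I+\Sigma)}{\det(I+\Sigma_2)}\le(1-\delta)\alpha+\frac{3M}2\log(2+8\alpha).$$
Using $s^2\le2(1+s)J(s)$, we also get
$$\operatorname{Var}X\le2(1+\|\Sigma_2\|_{\rm op})\mathcal K\le4\alpha+16\alpha^2/M.$$
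Hence $P(X>(1-\delta/2)\alpha)\le C/(M\delta^2)+o(1)$.

Return to the original units. Accuracy at zero, Markov's inequality and $\rho\ge R$ give
$$P_0(\|T\|>\delta\rho)\le\delta^{-p}e^{-\alpha+o(\ell)}.$$
Since $\alpha\asymp\ell$, under the mixture we have
$$P(\|T\|>\delta\rho)\le e^{(1-\delta/2)\alpha}P_0(\|T\|>\delta\rho)+P\big(X>(1-\delta/2)\alpha\big)\le\frac C{M\delta^2}+o(1).$$
Together with (7.1), this yields
$$\liminf\big(\mathscr R_{\beta,L}(T)/\rho\big)^p\ge(1-2\delta)^p\big(1-C/(M\delta^2)\big).$$
Let $M\to\infty$ and then $\delta\to0$. □

**PROOF OF THEOREM 3.** The two order relations follow from Proposition 1 and from Lemma 3 with $s=1$. If $\omega(\varepsilon\sqrt\ell)=O(R)$, then $\omega(\varepsilon)=o(R)$ by (2.4), and Proposition 1 gives (ii). For (i), use in addition Lemma 3 with $s$ arbitrarily small. For (iii), take $s$ arbitrarily large and note that $s/J(s)\to1$.

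In the last two assertions, sufficiency follows from Theorem 1. For necessity, an estimator with risk $O(\mathscr M_{\beta,L})$ on every class is $\varepsilon$-accurate at zero by (5.1), so Theorem 2 applies to it. □

## APPENDIX

### A1. Proof of Theorem 4

*Upper bound on $\omega$.* Let $h\le1$ be dyadic, and let $g$ be a trigonometric polynomial with frequencies $|j|\le1/h$. A smooth frequency cutoff gives $g=g*K$, where $|K(x)|\le Ch^{-d}(1+|x|/h)^{-d-1}$. By the Cauchy–Schwarz inequality, $g^2\le Cg^2*|K|$. Also $|K|*\mu\le C\mu^*(h)h^{-d}$. Hence
$$\|g\|^2\le C\mu^*(h)h^{-d}|g|^2.$$

Apply this to the part of $f$ with frequencies up to $1/h$, and to each subsequent dyadic frequency block. Since $\mu^*$ is monotone and $\beta>d/2$, summation gives
$$\|f\|^2\le C\mu^*(h)h^{-d}\big(|f|^2+h^{2\beta}|f|_\beta^2\big).$$
This proves (2.1) and the upper bound on $\omega$ in (4.1).

*Lower bounds and regularity.* For a dyadic cube $I$ of side $2^{-i}$ and center $x_I$, consider the harmonic wavelet [Newland (1993)]
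$$\psi_I(x)=2^{-id/2}\sum_{j\in\{2^i,\dots,2^{i+1}-1\}^d}\exp\big(2\pi\sqrt{-1}\,j\cdot(x-x_I)\big).$$
The functions $\sqrt2\operatorname{Re}\psi_I$ and $\sqrt2\operatorname{Im}\psi_I$ form an orthonormal system, and $|\psi_I(x)|^2\ge ch_I^{-d}$ on $I$. Let $\Pi_I$ project onto the span of these two functions. Then
$$\operatorname{tr}A\Pi_I\le Ch_I^{-2\beta},\qquad\operatorname{tr}Q\Pi_I\ge c\mu(I)h_I^{-d}.$$
We use only cubes with $h_I\ge\varepsilon^{2/(2\beta-d)}$, whose wavelets lie in $H$.

Lemma 2 applied to $ct^2\Pi_I$, with $h_I\asymp t^{1/\beta}$, gives the lower bound on $\omega$. Consequently
$$\omega(\varepsilon)\le C\ell^{-(2\beta-d)/(4\beta)}\omega(\varepsilon\sqrt\ell).$$

Next take $\Sigma=c\varepsilon^2\sum z_I\Pi_I$ with $0\le z_I\le1$, so that $\Gamma(\Sigma)\succeq\Sigma/2$. This shows that
$$R^2\ge c\varepsilon^2\sum_Iz_I\mu(I)h_I^{-d}\qquad\text{whenever}\qquad\varepsilon^2\sum_Iz_Ih_I^{-2\beta}\le1.\tag{A.1}$$
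Using all cubes of one side $h\asymp\varepsilon^{2/(2\beta+d)}$, we get
$$R^2\ge c\varepsilon^{4\beta/(2\beta+d)}.\tag{A.2}$$
Thus every pair is regular.

*The bound $G_\beta\le CR$.* By linear programming duality in (A.1), there is $\lambda\ge0$ such that
$$\lambda+\varepsilon^2\sum_I\big(\mu(I)h_I^{-d}-\lambda h_I^{-2\beta}\big)_+\le CR^2 .$$
Call $I$ heavy if $\mu(I)h_I^{2\beta-d}>2\lambda+\varepsilon^2$. Every heavy cube occurs in this sum, with a term of at least $\mu(I)h_I^{-d}/2$.

The maximal cubes that are not heavy form a finite partition $\mathcal P$. Each of them has a heavy parent, unless it is the whole torus. Hence
$$\sum_{I\in\mathcal P}\mu(I)h_I^{-d}\le1+2^d\sum_{I\text{ heavy}}\mu(I)h_I^{-d}.$$
It follows that $G_\beta^2\le C(R^2+\varepsilon^2)\le CR^2$.

*The bound $R\le CG_\beta$.* Given a partition $\mathcal P$, let $\Pi$ be the $L_2$-projection onto piecewise polynomials of degree less than $\beta$. We use the approximation bound of Birman and Solomjak (1967): for $\beta>d/2$,
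$$\sup_{x\in I}|f(x)-\Pi f(x)|^2\le Ch_I^{2\beta-d}[f]_{\beta,I}^2 .$$
Here $[f]_{\beta,I}$ is the Sobolev–Slobodeckij seminorm on $I$, and $\sum_{I\in\mathcal P}[f]^2_{\beta,I}\le C|f|_\beta^2$.

The variance of $\Pi Y$ at a point of $I$ is at most $C\varepsilon^2h_I^{-d}$. Now $R^2$ is the quadratic Bayes risk of a prior with $E|f|_\beta^2\le L^2$. It is therefore at most the average risk of $\Pi Y$ under that prior, which gives $R\le CG_\beta$.

The remaining assertions follow from Theorem 3. □

### A2. Proof of Corollary 1

If $\mu^*(h)\le Ch^{d-\nu}$, then $\omega^2(t)\le Ct^{2-\nu/\beta}$. When $\nu<2\beta d/(2\beta+d)$, (A.2) gives $\omega(\varepsilon\sqrt\ell)=o(R)$. This proves the first part of (iii). It also proves (i), with $\nu=d/2$.

In (ii), at most $Ch^{-d'}$ cubes of side $h$ have positive mass. Using these cubes in (A.1), with $h\asymp\varepsilon^{2/(2\beta+d')}$, gives $R^2\ge c\varepsilon^{2-2d/(2\beta+d')}$. On the other hand, $\omega^2(t)\le Ct^{2-(d-d')/\beta}$. Since $(d-d')/\beta<2d/(2\beta+d')$, again $\omega(\varepsilon\sqrt\ell)=o(R)$.

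For the second part of (iii), we have $\omega^2(t)\asymp t^{2-\nu/\beta}$. Put $h_0=\varepsilon^{1/\beta}$, and partition the torus into the maximal cubes with $\mu(I)h_I^{2\beta-d}\le h_0^{2\beta-\nu}$.

A cube of side $h$ containing $x$ has mass at most $Ch^d\max(|x|,h)^{-\nu}$. Applying this to its parent shows that the cell containing $x$ has side
$$h(x)\ge ch_0\max(1,|x|/h_0)^{\nu/(2\beta)}.$$
Since $\nu(1+d/(2\beta))>d$, we get $\int h(x)^{-d}d\mu\le Ch_0^{-\nu}$. Thus $R^2\asymp\varepsilon^{2-\nu/\beta}$, while $\Psi^2\asymp(\varepsilon^2\ell)^{1-\nu/(2\beta)}$. □

### A3. Proof of Theorem 5

Write $b=b_\beta$ and $v=v_\beta$, and let $x_1,\dots,x_N$ be the points. Let $u$ lie between two fixed powers of $\ell$, and define $h$ and $F(u)$ by
$$h^{2\beta}=\frac{u\varepsilon^2Nb^2}{v^2L^2},\qquad 
F(u)=\frac{u\varepsilon^2(v^2+b^2)^2}{v^2h}=4\beta^2b^2\Big(\frac{u\varepsilon^2}{2\beta-1}\Big)^{1-1/(2\beta)}\Big(\frac{L^2}N\Big)^{1/(2\beta)}.$$
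Let $g_i=\sum_k(1+(ha_k)^{2\beta})^{-1}\varphi_k(x_i)\varphi_k$, where the sum is over the basis of $H$. For $f\in H$,
$$f(x_i)=\langle g_i,f\rangle+h^{2\beta}\langle g_i,Af\rangle.\tag{A.3}$$

The matrices $(\langle g_i,g_j\rangle)$ and $(h^{2\beta}\langle g_i,Ag_j\rangle)$ are circulant. Each of their eigenvalues is $N$ times a sum over one residue class of frequencies modulo $N$. These are Riemann sums of mesh $2\pi Nh\to0$ for the integrals defining $v^2$ and $b^2$. So, uniformly, the eigenvalues are equivalent to $v^2/h$ and $b^2/h$, respectively.

Let $P$ be the $L_2$-projection onto the span of the $g_i$; it has rank $N$. On its range, (A.3) gives, uniformly,
$$|f|_\beta^2\sim\frac{b^2}{v^2}h^{-2\beta}|f|^2,\qquad N\|f\|^2\sim\frac{(v^2+b^2)^2}{v^2h}|f|^2 .$$
Hence $\Sigma_u=u\varepsilon^2P$ satisfies
$$\operatorname{tr}A\Sigma_u\sim L^2,\quad\operatorname{tr}Q\Sigma_u\sim F(u),\quad D(\Sigma_u)=\frac{NJ(u)}2,\quad\Gamma(\Sigma_u)=\frac{\Sigma_u}{1+u}.\tag{A.4}$$

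*The value of $R$.* Take $u=2\beta-1=v^2/b^2$. By (A.4) and Lemma 1, $R^2\ge(1-o(1))F(u)/(2\beta)$.

Conversely, estimate $f(x_i)$ by $\langle g_i,Y\rangle$. By (A.3), under any prior with $E|f|_\beta^2\le L^2$, its average quadratic risk is at most
$$(1+o(1))\big(b^2h^{2\beta-1}L^2/N+\varepsilon^2v^2/h\big)=(1+o(1))F(u)/(2\beta).$$
This proves the formula for $R$. It also shows that $\alpha=\alpha_{\beta,L}\sim p\ell/(2\beta)$.

*The value of $\rho$.* Take $u$ with $NJ(u)=2\alpha$. Since $J^{-1}$ is concave and vanishes at zero, $u\sim s$. By (A.4), $\rho^2\ge(1-o(1))F(u)$.

For any $\Sigma$ feasible in (2.3), convexity of $J$ gives
$$NJ\big(\operatorname{tr}P\Sigma/(N\varepsilon^2)\big)\le\operatorname{tr}J(\Sigma/\varepsilon^2)\le2\alpha .$$
So $\operatorname{tr}P\Sigma\le Nu\varepsilon^2$. Apply Minkowski's inequality to (A.3), with $f\sim\mathcal N(0,\Sigma)$:
$$\sqrt{N\operatorname{tr}Q\Sigma}\le(1+o(1))\big(vh^{-1/2}\sqrt{Nu\varepsilon^2}+bh^{\beta-1/2}L\big)=(1+o(1))\sqrt{NF(u)}.$$
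Thus $\rho^2\sim F(s)$, which gives the formula for $\Psi/R$.

If $N/\ell\to\tau\in(0,\infty)$, this ratio is bounded, and Theorem 3(ii) applies. The limit equals 1 exactly when $\lim s\le s_\beta$, that is, when $p/(\beta\tau)\le J(s_\beta)$. □

## REFERENCES

BIRMAN, M. SH. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

CAI, T. T. and LOW, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

CAVALIER, L. and TSYBAKOV, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

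EFROIMOVICH, S. YU. and PINSKER, M. S. (1984). Learning algorithm for nonparametric filtering. *Automat. Remote Control* **11** 1434–1440.

ERMAKOV, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

GOLDENSHLUGER, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37** 542–568.

GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

JUDITSKY, A. and NEMIROVSKI, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** 1603–1629.

JUDITSKY, A. and NEMIROVSKI, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

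KLEMELÄ, J. and TSYBAKOV, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

LEPSKI, O. V. (1990). A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LEPSKI, O. V. and SPOKOINY, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546.

NEWLAND, D. E. (1993). Harmonic wavelet analysis. *Proc. Roy. Soc. London Ser. A* **443** 203–225.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

STURM, J. F. and ZHANG, S. (2003). On cones of nonnegative quadratic functions. *Math. Oper. Res.* **28** 246–267.

TSYBAKOV, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.
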